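# A Short Proof of the Convergence Rate of Conditional Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Chen, Naslidnyk, Gretton and Briol (2024) for conditional Bayesian quadrature. The first stage is controlled by a scalar recursion for the expected posterior variance, and the second by expanding a square. The only substantial inputs are the classical Sobolev interpolation inequality and McDiarmid's inequality. For the regulariser used in the original proof, the argument also removes the $\varepsilon$ from the rate and holds for all sample sizes.

## 1 Introduction

The subject of this note is the estimation of a conditional expectation
$$
I(\theta)=\int_{\mathcal X} f(x,\theta)\,\mathbb P_\theta(\mathrm dx),\qquad \theta\in\Theta,
$$
where $\mathcal X\subset\mathbb R^d$ and $\Theta\subset\mathbb R^p$. *Conditional Bayesian quadrature* (CBQ) applies Bayesian quadrature (BQ) with $N$ random nodes at each of $T$ random parameter values. It then combines the results by heteroscedastic Gaussian process regression. The main theorem of Chen et al. (2024) bounds the $\mathcal L^2$ error by $\mathcal O(N^{-s_{\mathcal X}/d+\varepsilon}+T^{-1/4})$, where $s_{\mathcal X}$ is the smoothness of the first kernel.

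Both stages of the original proof are technical. Stage 1 imports a scattered data approximation theorem and a bound on random fill distances. It applies them to all $\theta$-derivatives of the integrand, in order to bound the BQ error in a Sobolev norm on $\Theta$. Stage 2 develops a perturbation theory for importance-weighted ridge regression with noisy weights.

Two observations make this machinery unnecessary. Firstly, the Cauchy–Schwarz inequality bounds from below the expected gain from one more random node. Iterating this bound gives the BQ rate without any geometry of the nodes. Secondly, the CBQ estimator minimises a quadratic objective. Evaluating that objective at $I$ involves the BQ errors only as $T$ real numbers, and the random weights only through deterministic upper and lower bounds.

Section 2 reviews earlier work, Section 3 recalls the estimator, and Section 4 states the result. Appendix A contains the whole proof. Appendix B collects complements, including small regularisers that the original proof does not treat.

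## 2 Background

A kernel has *smoothness $s$* if its reproducing kernel Hilbert space is the Sobolev space $\mathcal W^{s,2}$ with an equivalent norm; $s$ need not be an integer. The kernels $k_{\mathcal X},k_\Theta$ have spaces $\mathcal H_{\mathcal X},\mathcal H_\Theta$, and we write $k_x=k_{\mathcal X}(\cdot,x)$ and $k_\theta=k_\Theta(\cdot,\theta)$. Under the assumptions below, both kernels are continuous and bounded by some constant $\kappa$. The norm of $\mathcal L^2(\mathbb P)$ is written $\|\cdot\|_{\mathbb P}$. Prior means are zero, as in the original proof.

### 2.1 Existing Convergence Analyses

**Two-stage estimators.** Chen et al. (2024) build on Wynne et al. (2021) and Oates et al. (2019) in Stage 1, and on Gogolashvili et al. (2023) in Stage 2. Chen et al. (2025) use generalisation bounds for kernel ridge regression to get a faster rate in $T$ for a related estimator on cubes. That estimator has an unweighted second stage and different regularisers. We know of no other proof for CBQ itself.

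**Quadrature with random nodes.** The Stage 1 rate is not new. Krieg and Sonnleitner (2020) obtain it without logarithms for uniform nodes, using local polynomial reproduction and a covering argument. Bandoni et al. (2026) treat more general sampling densities, up to a logarithm.

The closest precedent for our method is Epperly and Moreno (2023). Following Y. Chen et al. (2022), they solve a recursion for the largest eigenvalue of the expected residual kernel, with nodes drawn adaptively in proportion to the posterior variance. We track the same quantity for independent nodes, which requires a pointwise bound on the expected posterior variance. Our contribution is to derive this bound from the tracked quantity itself. Closing a decay estimate with an interpolation inequality in this way is an idea of Nash (1958).

**Other related work.** Stage 2 combines the variational view of Gaussian process regression (Kimeldorf and Wahba, 1970) with a covariance estimate familiar from learning theory (Smale and Zhou, 2007). We prove both in the form needed. Supremum-norm inequalities are also common in that literature (Fischer and Steinwart, 2020). Mourtada and Rosasco (2022) simplify the analysis of ridge regression in a similar spirit, using exchangeability.

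### 2.2 Bayesian Quadrature

Let $\mathbb P$ be a distribution on $\mathcal X$, let $\mu=\int k_x\,\mathbb P(\mathrm dx)$, and let $K$ be the Gram matrix of distinct nodes $x_{1:N}$. For an integrand $g\in\mathcal H_{\mathcal X}$, the BQ mean and variance are
$$
\hat I_{\rm BQ}=\mu(x_{1:N})^\top (K+\lambda_{\mathcal X}\mathrm{Id})^{-1}g(x_{1:N}),\qquad
\sigma^2_{\rm BQ}=\|\mu\|_{\mathcal H_{\mathcal X}}^2-\mu(x_{1:N})^\top (K+\lambda_{\mathcal X}\mathrm{Id})^{-1}\mu(x_{1:N}).
$$
Let $\Pi_n$ be the orthogonal projection onto $\{k_{x_1},\dots,k_{x_n}\}^\perp$, the functions vanishing at the first $n$ nodes, with $\Pi_0=\mathrm{Id}$. When $\lambda_{\mathcal X}=0$, the formulas above say that
$$
\int g\,\mathrm d\mathbb P-\hat I_{\rm BQ}=\langle g,\Pi_N\mu\rangle_{\mathcal H_{\mathcal X}},\qquad
\sigma^2_{\rm BQ}=\|\Pi_N\mu\|^2_{\mathcal H_{\mathcal X}}\le\kappa. \tag{1}
$$

## 3 Methodology

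The estimator of Chen et al. (2024) is computed as follows.

- **Stage 1.** For $t=1,\dots,T$, let $y_t$ and $\sigma_t^2$ be the BQ mean and variance for $I(\theta_t)$, based on nodes $x^t_{1:N}$.
- **Stage 2.** With $\tau_t=\lambda_\Theta+\sigma_t^2$, set
$$
\hat I_{\rm CBQ}(\theta)=k_\Theta(\theta,\theta_{1:T})\big(k_\Theta(\theta_{1:T},\theta_{1:T})+\operatorname{diag}(\tau_{1:T})\big)^{-1}y_{1:T}.
$$

We denote the Stage 1 errors by $\xi_t=y_t-I(\theta_t)$, and their mean square by $\Xi=\frac1T\sum_t\xi_t^2$.

## 4 Theoretical Results

The following is Theorem 1 of Chen et al. (2024), in a slightly stronger form.

**Theorem 1.** *Let $B:=\sup_\theta\|f(\cdot,\theta)\|_{\mathcal H_{\mathcal X}}<\infty$ and $I\in\mathcal H_\Theta$. Assume:*

- **A1** *$\mathcal X$ and $\Theta$ are bounded, open and convex.*
- **A2** *The blocks $(\theta_t,x^t_{1:N})$ are independent, $\theta_t\sim\mathbb Q$, and given $\theta_t$ the nodes $x_i^t$ are i.i.d. from $\mathbb P_{\theta_t}$.*
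- **A3** *$\mathbb Q$ and $\mathbb P_\theta$ have densities with $0<\inf q\le\sup q<\infty$ and $\inf_{\theta,x}p_\theta(x)>0$.*
- **A4** *$k_{\mathcal X}$ has smoothness $s_{\mathcal X}>d/2$ and $k_\Theta$ has smoothness $s_\Theta>p/2$.*
- **A5** *$\lambda_{\mathcal X}=0$ and $\lambda_\Theta=c\sqrt T$ for some $c>0$.*

*Let $N,T\ge1$ and $\delta\in(0,1)$, and put $D=c+\kappa+\kappa\sqrt{2\log(2/\delta)}$. With probability at least $1-\delta$,*
$$
\|\hat I_{\rm CBQ}-I\|_{\mathcal L^2(\Theta)}\le C_0(\delta)\,N^{-s_{\mathcal X}/d}+C_1(\delta)\,T^{-1/4},
$$
*where $C_0(\delta)=CB\sqrt{D/(c\delta)}$ and $C_1(\delta)=C\|I\|_{\mathcal H_\Theta}\sqrt D$. The constant $C$ depends only on $\mathcal X$, $k_{\mathcal X}$ and the lower bounds in A3.*

The original conclusion has $N^{-s_{\mathcal X}/d+\varepsilon}$ for $N\ge N_0$, with $C_0=\mathcal O(1/\delta)$ and $C_1=\mathcal O(\log(1/\delta))$. Theorem 1 gives it with $\varepsilon=0$ and $N_0=1$. Our constants are of smaller order in $\delta$, whether $c$ is fixed or, as in the original proof, a multiple of $\log(4/\delta)$.

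Two assumptions call for comment. The conditions $B<\infty$ and $I\in\mathcal H_\Theta$ are all that we retain of the original smoothness hypotheses on $f$ and $p_\theta$. Both are needed for the constants in the original proof to be finite. Appendix A.1 derives them and explains how we read the indices in the printed hypotheses.

Our A5 is the choice of regulariser specified in Assumption B5(a) of Chen et al. (2024), without their lower bound on $c$. Their main text writes it as $\lambda_\Theta=\mathcal O(T^{1/2})$. Read as a one-sided bound, this allows smaller regularisers than their proof covers. We treat that reading too, in Appendix B.1.

**Theorem 2.** *In Theorem 1, fix $c$ and allow any $0\le\lambda_\Theta\le c\sqrt T$. With probability at least $1-\delta$,*
$$
\|\hat I_{\rm CBQ}-I\|_{\mathcal L^2(\Theta)}\le C'\log(2/\delta)\Big(\delta^{-1/2}N^{-s_{\mathcal X}/d}\log(2N)+T^{-1/4}\Big),
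$$
*where $C'$ does not depend on $N,T,\delta$ or $\lambda_\Theta$. The factor $\log(2N)$ can be dropped if $s_\Theta>3p/4$, or if $\lambda_\Theta$ is at least a fixed positive constant, on which $C'$ may then depend.*

We have not removed the logarithm in the remaining case. There the original conclusion follows from $\log(2N)\le N^\varepsilon$ for $N\ge N_0(\varepsilon)$.

## 5 Conclusions

The convergence rate of CBQ follows from one recursion and one quadratic identity. The proof of Theorem 1 uses the Sobolev structure only through boundedness of the kernels and inequality (2) on $\mathcal X$. It therefore applies to other domains and kernels with these properties. We have not tried to improve the exponent of $T$.

# Supplementary Material

## A Theoretical Results

### A.1 Assumptions and Tools

**The smoothness hypotheses.** Chen et al. (2024) assume smoothness $s_f\ge s_{\mathcal X}$ in $x$ and $s_I\ge s_\Theta$ in $\theta$, with uniform bounds on derivatives. The proof of their Theorem 4 uses these bounds in the form
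$$
\sup_\theta\|D_\theta^\alpha f(\cdot,\theta)\|_{\mathcal H_{\mathcal X}}<\infty,\qquad \sup_{\theta,x}|D_\theta^\alpha p_\theta(x)|<\infty\qquad(|\alpha|\le s_\Theta).
$$
The case $\alpha=0$ gives $B<\infty$. Since $\|g\|_\infty\le\sqrt\kappa\,\|g\|_{\mathcal H_{\mathcal X}}$, the Leibniz rule bounds the $\mathcal W^{s_\Theta,2}(\Theta)$ norm of $\theta\mapsto f(x,\theta)p_\theta(x)$ uniformly in $x$. Integrating over $x$ gives $I\in\mathcal H_\Theta$. For fractional $s_\Theta$, we take bounds of order $s_\Theta$ to include the $\mathcal W^{s_\Theta,2}(\Theta)$ norms of the two factors. The same conclusion follows because this space is a Banach algebra.

The printed statement has $\mathcal W^{s_I,2}(\mathcal X)$ as the norm on $f$, and $|\alpha|<s_I$ as the range. We regard these as misprints for the form used in the proof, which is also the form in Chen et al. (2025, Theorem 1). Appendix B.3 shows that the conclusion can fail without a bound of top order.

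**Sobolev interpolation.** Let $\Omega\subset\mathbb R^m$ be bounded, open and convex. Let $\mathcal H$ be $\mathcal W^{s,2}(\Omega)$ with an equivalent norm, where $\gamma:=m/(2s)<1$, and let $\mathbb P$ have a density bounded below by $\eta>0$. The Agmon (or Gagliardo–Nirenberg) inequality gives $A=A(\mathcal H,\eta)$ such that
$$
\|g\|_\infty^2\le A\,\|g\|_{\mathbb P}^{2(1-\gamma)}\,\|g\|_{\mathcal H}^{2\gamma}\qquad(g\in\mathcal H). \tag{2}
$$
To recall why, let $G$ be the extension of $g$ to $\mathbb R^m$ from Stein (1970, Chapter VI), which is bounded in both $\mathcal L^2$ and $\mathcal W^{s,2}$. Split $\int|\hat G|$ at frequency $R$. By Cauchy–Schwarz, $\|g\|_\infty$ is at most a constant times $R^{m/2}\|g\|_{\mathbb P}+R^{m/2-s}\|g\|_{\mathcal H}$. Now take $R^s=\|g\|_{\mathcal H}/\|g\|_{\mathbb P}$.

**Bounded differences** (McDiarmid, 1989). Suppose a function of $T$ independent variables changes by at most $\beta$ when any one variable is changed. Then, with probability at least $1-\delta$, it is at most its mean plus $\beta\sqrt{T\log(1/\delta)/2}$.

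### A.2 Stage 1 bounds

In this subsection, unlabelled norms and inner products are those of $\mathcal H_{\mathcal X}$.

**Lemma 1.** *If (2) holds for $\mathcal H_{\mathcal X}$ and $\mathbb P$, and $x_1,x_2,\dots$ are i.i.d. from $\mathbb P$, then*
$$
\mathbb E\|\Pi_N\mu\|^2\le\Big(\frac{2A}{\gamma N}\Big)^{1/\gamma}.
$$

*Proof.* For $\|\phi\|_{\mathbb P}\le1$, let $\mu_\phi=\int\phi(x)k_x\,\mathbb P(\mathrm dx)$, so that $\langle g,\mu_\phi\rangle=\int g\phi\,\mathrm d\mathbb P$. Define
$$
b_n(\phi)=\mathbb E\|\Pi_n\mu_\phi\|^2,\qquad a_n=\sup_{\|\phi\|_{\mathbb P}\le1}b_n(\phi)\le\kappa .
$$
Both are non-increasing in $n$. Since $\mu$ corresponds to $\phi\equiv1$, it suffices to bound $a_N$, and we may assume $a_N>0$.

*Step 1: the variance at a point.* Fix $x\in\mathcal X$, and put $v=\mathbb E\|\Pi_nk_x\|^2$ and $g=\mathbb E[\Pi_nk_x]$. Then $g(x)=v$, and $\|g\|^2\le v$ by Jensen's inequality. For every $\phi$ as above,
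$$
\int g\phi\,\mathrm d\mathbb P=\mathbb E\langle\Pi_nk_x,\Pi_n\mu_\phi\rangle\le\sqrt{va_n},
$$
so $\|g\|_{\mathbb P}^2\le va_n$. Applying (2) to $g$ gives $v^2\le A(va_n)^{1-\gamma}v^\gamma$. Hence
$$
\mathbb E\|\Pi_nk_x\|^2\le Aa_n^{1-\gamma}\qquad\text{for every }x\in\mathcal X. \tag{3}
$$

*Step 2: one more node.* Fix $\phi$, and write $b_n=b_n(\phi)$, $X=x_{n+1}$ and $h=(\Pi_n-\Pi_{n+1})\mu_\phi$. By Pythagoras, $\mathbb E\|h\|^2=b_n-b_{n+1}$. Since $\Pi_{n+1}\mu_\phi$ vanishes at $X$ and $\Pi_nh=h$,
$$
(\Pi_n\mu_\phi)(X)=h(X)=\langle h,\Pi_nk_X\rangle .
$$
The node $X$ has law $\mathbb P$ and is independent of $\Pi_n$, so
$$
b_n=\mathbb E\langle\Pi_n\mu_\phi,\mu_\phi\rangle=\mathbb E\big[\phi(X)(\Pi_n\mu_\phi)(X)\big]=\mathbb E\big\langle h,\phi(X)\Pi_nk_X\big\rangle .
$$
Conditioning on $X$ and using (3) gives $\mathbb E\|\phi(X)\Pi_nk_X\|^2\le Aa_n^{1-\gamma}$. By Cauchy–Schwarz,
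$$
b_n^2\le Aa_n^{1-\gamma}\,(b_n-b_{n+1}). \tag{4}
$$

*Step 3: the recursion.* Let $n<N$. When $b_{n+1}>0$, divide (4) by $b_nb_{n+1}$ and use $b_{n+1}\le b_n\le a_n$. Optimising over $\phi$ gives
$$
\frac1{a_{n+1}}\ge\frac1{a_n}+\frac1{Aa_n^{1-\gamma}} . \tag{5}
$$
Put $z_n=Aa_n^{-\gamma}$. Inequality (4) also gives $a_n\le Aa_n^{1-\gamma}$, that is, $z_n\ge1$. For $0\le u\le1$ we have $(1+u)^\gamma\ge1+\gamma\log(1+u)\ge1+\gamma u/2$. Thus (5) implies
$$
z_{n+1}\ge z_n(1+1/z_n)^\gamma\ge z_n+\gamma/2 .
$$
Therefore $z_N\ge\gamma N/2$, which is the claim. ∎

By A1, A3 and A4, inequality (2) holds for every $\mathbb P_\theta$, with $\gamma=d/(2s_{\mathcal X})$ and the same $A$. So (1) and Lemma 1 give
$$
|\xi_t|\le B\sigma_t,\qquad \sigma_t^2\le\kappa,\qquad \mathbb E[\sigma_t^2\mid\theta_{1:T}]\le\rho^2,\qquad\text{where }\rho=\Big(\frac{4As_{\mathcal X}}{dN}\Big)^{s_{\mathcal X}/d}. \tag{6}
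$$

### A.3 Stage 2 bounds

From here on, $\|\cdot\|$ is the norm of $\mathcal H_\Theta$. Define
$$
J(g)=\|g\|^2+\sum_{t=1}^T\frac{(g(\theta_t)-y_t)^2}{\tau_t},\qquad
\mathcal E(h)=\|h\|^2+\sum_{t=1}^T\frac{h(\theta_t)^2}{\tau_t}.
$$

**Lemma 2.** *If all $\tau_t>0$, then $\mathcal E(g-\hat I_{\rm CBQ})\le J(g)$ for every $g\in\mathcal H_\Theta$.*

*Proof.* By definition, $\hat I_{\rm CBQ}=\sum_t\alpha_tk_{\theta_t}$ with $\hat I_{\rm CBQ}(\theta_t)-y_t=-\tau_t\alpha_t$. The cross terms in $J(\hat I_{\rm CBQ}+h)$ are therefore $2\sum_t\alpha_th(\theta_t)-2\sum_t\alpha_th(\theta_t)=0$. Hence $J(\hat I_{\rm CBQ}+h)=J(\hat I_{\rm CBQ})+\mathcal E(h)\ge\mathcal E(h)$. ∎

**Lemma 3.** *With probability at least $1-\delta/2$, every $h\in\mathcal H_\Theta$ satisfies*
$$
\|h\|_{\mathbb Q}^2\le\frac1T\sum_{t=1}^Th(\theta_t)^2+\frac{\kappa+\kappa\sqrt{2\log(2/\delta)}}{\sqrt T}\,\|h\|^2 .
$$

*Proof.* The tensors $Z_t=k_{\theta_t}\otimes k_{\theta_t}$ are i.i.d., have Hilbert–Schmidt norm at most $\kappa$, and satisfy $\langle Z_t,h\otimes h\rangle_{\rm HS}=h(\theta_t)^2$. Thus
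$$
\|h\|^2_{\mathbb Q}-\frac1T\sum_th(\theta_t)^2\le\Delta\|h\|^2,\qquad \Delta=\Big\|\frac1T\sum_t(Z_t-\mathbb EZ_t)\Big\|_{\rm HS}.
$$
Independence gives $\mathbb E\Delta^2\le\kappa^2/T$, and changing one $\theta_t$ changes $\Delta$ by at most $2\kappa/T$. McDiarmid's inequality finishes the proof. ∎

### A.4 Proof of Theorem 1

By (6) and Markov's inequality, $\Xi\le2B^2\rho^2/\delta$ with probability at least $1-\delta/2$. Work on the intersection of this event with that of Lemma 3, and let $h=I-\hat I_{\rm CBQ}$. We have $c\sqrt T\le\tau_t\le c\sqrt T+\kappa\le D\sqrt T$. Lemmas 3 and 2 then give
$$
\|h\|_{\mathbb Q}^2\le\frac D{\sqrt T}\,\mathcal E(h)\le\frac D{\sqrt T}\,J(I)\le\frac{D\|I\|^2}{\sqrt T}+\frac Dc\,\Xi\le\frac{D\|I\|^2}{\sqrt T}+\frac{2DB^2}{c\delta}\,\rho^2 . \tag{7}
$$
Use $\|h\|^2_{\mathcal L^2(\Theta)}\le\|h\|^2_{\mathbb Q}/\inf q$ and take square roots. ∎

## B Additional Results

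Nothing in this appendix is needed for Theorem 1.

### B.1 Small regularisers: proof of Theorem 2

We sharpen Lemma 3, and then apply Lemma 2 to a function that fits some of the Stage 1 errors. Let $\gamma=p/(2s_\Theta)$ and $\nu=1/\gamma-1$, and let $A'$ be the constant in (2) for $\mathcal H_\Theta$ and $\mathbb Q$. Constants hidden in $\lesssim$ do not depend on $N,T,\delta$ or $\lambda_\Theta$.

A smooth non-negative bump avoiding the nodes has positive integral, so (1) gives $\sigma_t>0$. Lemma 2 therefore applies even when $\lambda_\Theta=0$. Let $\chi_t$ be the indicator of $\sigma_t^2\le2\rho^2$. By (6), $\mathbb E[\chi_t\mid\theta_t]\ge1/2$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), in the manner of Cohen et al. (2013). Let $W_1,\dots,W_T$ be i.i.d. quadratic forms on an $m$-dimensional space, with positive definite mean $W$ and $0\le W_t\le RW$. The bound states that $\frac1T\sum_tW_t\ge W/2$, except with probability at most $me^{-T/(8R)}$.

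**Lemma 4.** *Let $\omega=\min\{1,M\log(4T/\delta)/T\}^{1/\gamma}$ for a large enough constant $M\ge1$. With probability at least $1-\delta/2$, every $h\in\mathcal H_\Theta$ satisfies*
$$
\|h\|_{\mathbb Q}^2\lesssim\frac1T\sum_t\chi_th(\theta_t)^2+\omega\|h\|^2\lesssim\Big(\frac{\lambda_\Theta+\rho^2}T+\omega\Big)\mathcal E(h).
$$

*Proof.* The second inequality holds because $\chi_t\tau_t\le\lambda_\Theta+2\rho^2$. The first is trivial if $\omega=1$, so let $\omega<1$.

Let $F$ be spanned by the eigenvectors of $\mathbb EZ_1$ with eigenvalue above $\omega^{1/(1-\gamma)}$. This operator has trace at most $\kappa$, so $\dim F\le\kappa T^{1/(\gamma(1-\gamma))}$. On $F^\perp$, (2) gives $\|h\|_\infty^2\le A'\omega\|h\|^2$. By orthogonal decomposition it therefore suffices to treat $h\in F$.

The forms $W_t(h)=\chi_th(\theta_t)^2+\omega\|h\|^2$ on $F$ have mean $W(h)\ge\frac12\|h\|_{\mathbb Q}^2+\omega\|h\|^2$. By (2), $W_t\le(2A'+1)\omega^{-\gamma}W$. The Chernoff bound gives the claim, with failure probability at most $\dim F\cdot(\delta/(4T))^{M/(16A'+8)}$. This is at most $\delta/2$ for large $M$. ∎

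*Proof of Theorem 2.* Fix a smooth $\psi$ supported in the open unit ball of $\mathbb R^p$, with $\psi(0)=1$. Define
$$
r_t=\min\Big\{T^{-1/p},\ \tfrac12\min_{j\ne t}|\theta_t-\theta_j|\Big\},\qquad S=\{t:r_t^{p\nu}\ge\tau_t\},\qquad u=\sum_{t\in S}\xi_t\,\psi\Big(\frac{\cdot-\theta_t}{r_t}\Big).
$$
The bumps have disjoint supports and $r_t\le1$. For integers $s\ge0$ and arbitrary coefficients $\xi_t$, scaling gives
$$
\|u\|^2_{\mathcal W^{s,2}(\mathbb R^p)}\lesssim\sum_{t\in S}\xi_t^2r_t^{p-2s}.
$$
This extends to real $s\ge0$ by the Stein–Weiss theorem (Bergh and Löfström, 1976, Theorem 5.4.1), applied to $\xi\mapsto\hat u$. That theorem says that a linear map bounded between weighted $\mathcal L^2$ spaces for two pairs of weights is also bounded for their weighted geometric means, with the interpolated bound.

Now $u(\theta_t)$ equals $\xi_t$ for $t\in S$ and zero otherwise. Taking $s=0$ and $s=s_\Theta$ gives
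$$
\|u\|_{\mathbb Q}^2\lesssim\Xi,\qquad J(I+u)\lesssim1+U,\qquad\text{where } U=\sum_t\xi_t^2\min\{\tau_t^{-1},r_t^{-p\nu}\}.
$$
Note that $\lambda_\Theta U\le T\Xi$, and that $U\le B^2T$ by (6). Put $\nu'=\min\{\nu,1\}$, so that $\omega\lesssim\log^2(2/\delta)\log^2(2T)\,T^{-1-\nu'}$. On the event of Lemma 4, Lemma 2 with $g=I+u$ yields
$$
\|\hat I_{\rm CBQ}-I\|_{\mathbb Q}^2\lesssim\Xi+\Big(\frac{\lambda_\Theta+\rho^2}T+\omega\Big)(1+U)\lesssim\log^2(2/\delta)\big(\Xi+\rho^2+T^{-1/2}+V\big), \tag{8}
$$
where $V=\log^2(2T)\,T^{-1-\nu'}U$. We bound $V$ in three cases.

- If $s_\Theta>3p/4$, then $\nu'>1/2$, and $U\le B^2T$ gives $V\lesssim T^{-1/2}$.
- If $\lambda_\Theta$ is at least a fixed positive constant, then $V\lesssim U/T\lesssim\Xi$.
- If $s_\Theta\le3p/4$, then $\nu'=\nu\le1/2$. Since $q$ is bounded, a union bound gives $\Pr(Tr_t^p<z)\lesssim z$ for all $z>0$, so $\mathbb Er_t^{-p\nu}\lesssim T^\nu$. Conditioning on $\theta_{1:T}$ and using (6) gives $\mathbb EU\lesssim\rho^2T^{1+\nu}$. Together with $U\le B^2T$, this yields
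$$
\mathbb EV\lesssim\log^2(2T)\min\{\rho^2,T^{-\nu}\}\lesssim\rho^2\log^2(2N).
$$
The last step follows by considering $T$ below and above $N^{2s_{\mathcal X}/(d\nu)}$.

Apply Markov's inequality at level $\delta/2$, to $\Xi$ in the first two cases and to $\Xi+V$ in the third. Substituting in (8) and using $\inf q>0$ proves the theorem. ∎

### B.2 A positive Stage 1 regulariser

Theorem 2 of Chen et al. (2024) also allows $\lambda_{\mathcal X}>0$. For this case, work in $\mathcal H_{\mathcal X}\oplus\ell^2$, and let $\Pi_n$ project onto the orthogonal complement of the vectors $\varphi_i=(k_{x_i},\sqrt{\lambda_{\mathcal X}}\,e_i)$, $i\le n$. Their Gram matrix is $K+\lambda_{\mathcal X}\mathrm{Id}$, so (1) still holds.

In Step 1 of Lemma 1, take $g$ to be the $\mathcal H_{\mathcal X}$-component of $\mathbb E[\Pi_nk_x]$. In Step 2, replace $\Pi_nk_X$ by $\Pi_n\varphi_{n+1}$, whose squared norm is larger by $\lambda_{\mathcal X}$. Then (5) becomes
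$$
\frac1{a_{n+1}}\ge\frac1{a_n}+\frac1{Aa_n^{1-\gamma}+\lambda_{\mathcal X}}.
$$
At each step, according to which term in the denominator is larger, either $2Aa_n^{-\gamma}$ grows by at least $\gamma/2$ or $1/a_n$ grows by at least $1/(2\lambda_{\mathcal X})$. One of these happens at least $N/2$ times, so
$$
a_N\le\max\big\{(8A/(\gamma N))^{1/\gamma},\ 4\lambda_{\mathcal X}/N\big\},\qquad\gamma=d/(2s_{\mathcal X}).
$$
Inequality (7) then holds, for any $\mathbb Q$, with this bound in place of $\rho^2$. For fixed $\lambda_{\mathcal X}>0$ we recover their rate $N^{-1/2}+T^{-1/4}$ without the $\varepsilon$. Our constant contains $\sqrt{\lambda_{\mathcal X}}$ where theirs contains $\lambda_{\mathcal X}$.

### B.3 Why a bound of top order is needed

Take $\mathcal X=(0,1)$, $\Theta=(0,\pi)$, uniform distributions, $s_f=s_{\mathcal X}=1$, $s_I=s_\Theta=s\in(1/2,1]$ and $\lambda_\Theta=c\sqrt T$. Choose smooth bumps $g_j$ with disjoint supports, $\sum_j\|g_j\|_{\mathcal W^{1,2}}<\infty$ and $\beta_j=\int g_j>0$. For increasing integers $n_j\ge\beta_j^{-8}$, let
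$$
f(x,\theta)=\sum_jg_j(x)\sin(n_j\theta).
$$
Each $f(x,\cdot)$ is smooth, and the printed derivative bound, which here concerns only $\alpha=0$, holds.

The $y_t$ are bounded, so Lemma 2 gives $\|\hat I_{\rm CBQ}\|^2\le J(0)=\mathcal O(\sqrt T)$. The $n$th sine coefficient of $\hat I_{\rm CBQ}$ is therefore $\mathcal O(T^{1/4}n^{-s})$. At $T=n=n_j$ this is $\mathcal O(T^{-1/4})$, while the same coefficient of $I$ is $\beta_j\ge T^{-1/8}$. Along this sequence the error is at least of order $T^{-1/8}$, for every $N$. The smoothness in $\theta$ must therefore be controlled across $x$, as in Appendix A.1.
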